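# Nearly tight conditional bounds on the margin for linear systems having a binary solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubanov's algorithm either solves a system $Ax=b,\ \mathbf 0\le x\le\mathbf 1$ in $n$ variables or decides that it has no 0,1-solutions. We ask how far from 0 and 1 the fractional components of the returned solution can be kept. A distance of order $(\log n)/n$ is attainable in randomized polynomial time. Under the randomized exponential time hypothesis, we prove that the distance $2^{\kappa(\log\log n)^2}/n$ is not attainable for some constant $\kappa$, and neither is $(\log n)^\kappa/n$ if polynomially many inequalities may be added. If the requirement concerns only $k$ marked variables, then, under the same hypothesis, the limit is exactly of order $(\log k)/k$.

## 1 Introduction

This paper studies how much of the structure of a binary solution a polynomial algorithm can retain. The strongly polynomial algorithm of Chubanov [7] is guaranteed to solve $Ax=b,\ \mathbf 0\le x\le\mathbf 1$ whenever a 0,1-solution exists, but the solution it returns may be fractional. We say that a number has *margin* $\delta$ if it belongs to $\{0\}\cup[\delta,1-\delta]\cup\{1\}$.

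Repeated calls of Chubanov's algorithm give margin $1/(2n)$ in all $n$ components. A randomized algorithm gives margin $\delta$ in time $4^{\delta n}$ times a polynomial. The latter bound is essentially due to Brakensiek and Guruswami [5]. For a fixed union of intervals $E\subseteq[0,1]$ containing 0 and 1, they find a solution in $E^n$ in time $(2-\mathrm{measure}(E))^n$ times a polynomial.

We show that little more is possible. We assume the randomized exponential time hypothesis (ETH, see [10]): for some $s>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{sN})$. Then the following statements hold, with an absolute constant $\kappa$.

1. No polynomial algorithm attains margin $2^{\kappa(\log\log n)^2}/n$ for systems $Ax=b,\ \mathbf 0\le x\le\mathbf 1$.
2. No polynomial algorithm attains margin $(\log n)^\kappa/n$ if up to $n^2$ inequalities $Cx\le d$ are allowed in addition.
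3. If the margin is required only of $k$ marked variables, the limit for randomized polynomial time is exactly of order $(\log k)/k$. For fixed $\delta$, the best exponent in the running time is of order $\delta k$.

The first construction also shows, under ETH, that the smallest support of a solution of $Ax=b,\ x\ge\mathbf 0$ cannot be approximated within $n/2^{O((\log\log n)^2)}$.

The published hardness factors that we know for sparse real solutions are subpolynomial. Arora et al. [2] and Amaldi and Kann [1] obtained factors up to $2^{\log^{1-\epsilon}n}$. Bhattiprolu et al. [4] obtained $n^{c/\log\log n}$ for the sparsest vector in a real subspace, with a binary vector in the positive case, assuming that NP has no randomized subexponential algorithms. Polynomial factors were recently proved for codes and lattices (see Gao [8] and Hair and Sahai [9, Theorem 1.4]), where solutions are restricted to a finite field or to the integers. On the algorithmic side, Berman and Karpinski [3] achieve a ratio of order $n/\log n$ for minimizing the number of violated equations.

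The core of our approach is a linear system which follows an assignment of a formula bit by bit and stores only a hash value of the bits read so far. After each bit, the old hash value is erased one digit at a time while a new one is built up. The two values together never need more room than one, so the system is barely larger than the support it excludes.

We use local measures in the style of Sherali and Adams [14], the fingerprints behind the sum-check protocol [12], and lossless expansion (see [6]). Kalai, Raz, and Rothblum [11] showed earlier that algebraic tests can remain sound against locally consistent measures. For marked variables we borrow from Umans [15] the use of dispersers to reduce the number of variables that are counted. The PCP theorem is not needed.

Section 2 states the task and gives the upper bounds. Section 3 develops the fingerprints, and Section 4 builds the main system. Section 5 treats marked variables. Section 6 derives the lower bounds.

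## 2 Solutions with a margin

We consider a system
$$Ax=b,\quad Cx\le d,\quad \mathbf 0\le x\le\mathbf 1 \tag{2.1}$$
with integer coefficients and $n$ variables, of which $k\ge1$ are marked. Unless stated otherwise, all variables are marked. Logarithms are binary.

### 2.1 Task

Given (2.1) and $\delta\in(0,\frac12]$, either

(i) find a solution whose marked components have margin $\delta$, or

(ii) decide correctly that (2.1) has no 0,1-solutions.

An algorithm *attains margin $\delta$* if it solves this task. A randomized algorithm must do so with probability at least $2/3$.

### 2.2 Margins that can be attained

**Proposition 2.1** *For systems $Ax=b,\ \mathbf 0\le x\le\mathbf 1$, margin $1/(2k)$ can be attained in strongly polynomial time.*

**Proof.** Initially all marked variables are free. For each free $x_j$ and each $\beta\in\{0,1\}$, apply Chubanov's algorithm [7, Theorem 5.1] to the current system with the extra equation $x_j=\beta$. If a call reports that there are no 0,1-solutions, fix $x_j=1-\beta$ and start again. This preserves all 0,1-solutions.

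If all calls return solutions, take their average. There are at most $2k$ of them, and each free variable equals 0 in one and 1 in another. If no free variables remain, one last call solves the task. The total number of calls is $O(k^2)$. ∎

We need the bound of [5] for variable $\delta$, so we give a direct argument. The *literals* are the functions $x_j$ and $1-x_j$, where $x_j$ is marked and not yet fixed.

**Algorithm 2.1** RANDOM FIXING

**1.** Let $P$ be the solution set of the current system. If $P$ is empty, fail. If there are no literals, return a point of $P$.

**2.** Maximize $\theta$ subject to $x\in P$ and $l(x)\ge\theta$ for all literals $l$. If $\theta\ge\delta$, return $x$.

**3.** Otherwise, linear programming duality gives a probability vector $(y_l)$ with $\sum_l y_l\,l(x)<\delta$ on $P$. Choose $l$ with probability $y_l$, add the equation $l(x)=0$, and go to step 1.

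**Proposition 2.2** *For systems (2.1), margin $\delta$ can be attained in randomized time $4^{\delta k}$ times a polynomial in the size of the input. In particular, every constant multiple of $(\log k)/k$ is attainable in randomized polynomial time.*

**Proof.** Let $x^*\in P$ be binary. Step 3 removes $x^*$ with probability $\sum_l y_l\,l(x^*)<\delta$, and it is performed at most $k$ times. So the algorithm succeeds with probability at least $(1-\delta)^k\ge4^{-\delta k}$. Run it $\lceil2\cdot4^{\delta k}\rceil$ times and answer (ii) if all runs fail. ∎

## 3 Fingerprints

Let $\varphi$ be a 3-CNF formula in variables $a_1,\dots,a_N$. After adding unused variables, we may assume that $N\ge256$ is a power of 4. Write $N=B^m$, where either $B=2$ or $m=2$. In both cases $mB\le N$. Let $F$ be the field with $N^9$ elements.

A binary word of length at most $N$ is padded with zeros whenever a function on $F^N$ is applied to it.

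### 3.1 Probes

For $0\le i\le N$ and $\rho\in F^m$, we label the complete $B$-ary tree of height $m$ with linear forms over $F$. Leaf $e$ gets the form $a_e$ if $e\le i$, and the zero form otherwise. A node of height $\ell$ whose children have labels $f_0,\dots,f_{B-1}$ gets the label $f^{(\rho_\ell)}$, where
$$f^{(\xi)}=f_0+\xi f_1+\dots+\xi^{B-1}f_{B-1}.$$

All these labels are called *probes*, and equal forms are identified. There are $N^{O(m)}$ probes. We call the tuple $(f_0,\dots,f_{B-1})$ a *family*. It depends on $\rho$ only through $\rho_1,\dots,\rho_{\ell-1}$, so $f^{(\xi)}$ is a probe for every $\xi\in F$.

The label of the root is the *fingerprint*
$$g_{i,\rho}=\sum_{e\le i}\lambda_e(\rho)\,a_e. \tag{3.1}$$
Here the $\lambda_e$ are distinct monomials of degree at most $m(B-1)\le N$. By the Schwartz–Zippel lemma, distinct words $z,z'\in\{0,1\}^N$ satisfy
$$\Pr_\rho\,[\,g_{N,\rho}(z)=g_{N,\rho}(z')\,]\le N^{-8}. \tag{3.2}$$

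### 3.2 Local measures

Let $R$ be a set of at most four probes. An assignment $y:R\to F$ is *admissible* if

- it respects every linear relation among the forms in $R$,
- it gives each $a_e\in R$ the value 0 or 1, and
- it satisfies every clause of $\varphi$ whose variables all belong to $R$.

Consider nonnegative numbers $\nu_R(y)$, one for each such $R$ and each admissible $y$. We impose the equations saying that $\nu_{R'}$ is the marginal of $\nu_R$ whenever $R'\subset R$. Then an event $\mathcal E$ involving at most four probes has a well-defined weight $\nu[\mathcal E]$. The single number belonging to $R=\emptyset$ is the *mass* $|\nu|$.

For $\zeta\in F^B$, put $\zeta(\xi)=\zeta_0+\xi\zeta_1+\dots+\xi^{B-1}\zeta_{B-1}$. We call $\nu$ a *local measure* if the following inequalities also hold for every family, every $\zeta\in F^B$, and every event $\mathcal E=\{g=v\}$, where $g$ is a probe and $v\in F$:
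$$\sum_{\xi\in F}\nu[\mathcal E,\ f_r\ne\zeta_r,\ f^{(\xi)}=\zeta(\xi)]\le B\,\nu[\mathcal E]\qquad(0\le r<B), \tag{3.3}$$
$$\nu[\mathcal E,\ f^{(\xi)}\ne\zeta(\xi)]\le\sum_{r=0}^{B-1}\nu[\mathcal E,\ f_r\ne\zeta_r]\qquad(\xi\in F). \tag{3.4}$$

A local measure has $N^{O(m)}$ components, and there are $N^{O(m+B)}$ inequalities (3.3) and (3.4).

The zero vector is a local measure. A satisfying assignment $a$ of $\varphi$ gives another one, its *point measure*, which puts weight 1 on the values that the probes take at $a$. Here (3.4) is immediate, and (3.3) holds because a nonzero polynomial of degree less than $B$ has fewer than $B$ roots.

**Proposition 3.1** *If $B=2$, then (3.3) and (3.4) follow from nonnegativity and the marginal equations.*

**Proof.** An admissible assignment of $\{g,f_0,f_1,f^{(\xi)}\}$ respects the relation $f^{(\xi)}=f_0+\xi f_1$. So every term in the two inequalities can be computed from the single measure $\nu_{\{g,f_0,f_1\}}$. Both inequalities hold for each individual assignment of these probes, and we sum with nonnegative weights. ∎

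### 3.3 Agreement with a word

Let $z$ be a binary word of length $i$. We say that a probe $f$ is *right* if it takes the value $f(z)$, and *wrong* otherwise. The *agreement* of a local measure $\nu$ with $z$ is
$$\alpha(\nu,z)=\mathbb E_\rho\ \nu[g_{i,\rho}\text{ is right}],$$
where $\rho$ is uniform in $F^m$. Clearly $0\le\alpha(\nu,z)\le|\nu|$.

A local measure need not come from a measure on assignments. Nevertheless, the agreement behaves almost like the weight of the assignments beginning with $z$. Put $\varepsilon=N^{-7}$.

**Lemma 3.1** *Let $\nu$ be a local measure and $z\in\{0,1\}^i$.*

*1) For every $\rho'\in F^m$,*
$$\mathbb E_\rho\ \nu[g_{i,\rho}\text{ and }g_{i,\rho'}\text{ are right}]\ \ge\ \alpha(\nu,z)-\varepsilon|\nu|.$$

*2) If $i<N$, then $\alpha(\nu,z)\le\alpha(\nu,z0)+\alpha(\nu,z1)$.*

*3) If $i=N$ and $z$ does not satisfy $\varphi$, then $\alpha(\nu,z)\le\varepsilon|\nu|$.*

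**Proof.** We first show that, for every $e\le i$,
$$\mathbb E_\rho\ \nu[g_{i,\rho}\text{ is right},\ a_e\text{ is wrong}]\le N^{-8}|\nu|. \tag{3.5}$$
Let $\mathcal E=\{a_e=1-z_e\}$. Let $P_\ell$ be the weight of the event that $\mathcal E$ holds and the ancestor of leaf $e$ at height $\ell$ is wrong. Then $P_0=\nu[\mathcal E]$.

Fix $\rho_1,\dots,\rho_{\ell-1}$. Apply (3.3) to the children of this ancestor, with $\zeta=(f_0(z),\dots,f_{B-1}(z))$ and with $f_r$ the child on the path to leaf $e$. We get
$$\mathbb E_{\rho_\ell}P_\ell\ \ge\ P_{\ell-1}-\frac{B}{|F|}\,\nu[\mathcal E].$$
Hence $\nu[\mathcal E]-\mathbb E_\rho P_m\le mBN^{-9}|\nu|$. The left-hand side is that of (3.5), and $mB\le N$.

1) Fix $\rho$ and let $\mathcal E$ be the event that $g_{i,\rho}$ is right. Apply (3.4) repeatedly, descending from the root of the tree for $(i,\rho')$. The zero form is never wrong, so
$$\nu[\mathcal E,\ g_{i,\rho'}\text{ is wrong}]\le\sum_{e\le i}\nu[\mathcal E,\ a_e\text{ is wrong}].$$
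Average over $\rho$ and use (3.5).

2) Consider an admissible assignment of $\{g_{i,\rho},a_{i+1},g_{i+1,\rho}\}$. Suppose that $g_{i,\rho}$ is right for $z$ and that $a_{i+1}$ has the value $\beta\in\{0,1\}$. By (3.1), $g_{i+1,\rho}$ is then right for $z\beta$. Take weights and average over $\rho$.

3) Take a clause violated by $z$. In an admissible assignment of its variables and $g_{N,\rho}$, one of these variables is wrong. So (3.5) gives $\alpha(\nu,z)\le3N^{-8}|\nu|\le\varepsilon|\nu|$. ∎

## 4 Hashing

Let $q$ be a power of 2 with $2\le q\le2^N$. Define $\sigma$, $t$, and $w$ by
$$\sigma=N^4,\qquad t=\sigma N,\qquad 2^w=2q\sigma.$$
Note that $w\le2N$.

### 4.1 Hash values that grow digit by digit

For $1\le j\le t$ and $1\le\ell\le w$, choose independent, uniformly random tables
$$\rho_{j,\ell}:\{0,1\}^{\ell-1}\to F^m,\qquad T_{j,\ell}:\{0,1\}^{\ell-1}\times F\to\{0,1\}^\ell.$$
They define functions $h_{j,\ell}:\{0,1\}^N\to\{0,1\}^\ell$. The value $h_{j,0}(z)$ is the empty word, and
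$$h_{j,\ell}(z)=T_{j,\ell}\big(s,\ g_{N,\rho_{j,\ell}(s)}(z)\big),\qquad\text{where } s=h_{j,\ell-1}(z). \tag{4.1}$$
Thus each hash value is computed from the previous one and a single probe.

We call the tables *good* if, for every $\ell\le w$ and every $U\subseteq\{0,1\}^N$ with $|U|\le\max\{1,2^\ell/\sigma\}$,
$$\frac1t\sum_{j=1}^t|h_{j,\ell}(U)|\ \ge\ \Big(1-\frac{12\ell}{\sigma}\Big)|U|. \tag{4.2}$$

**Lemma 4.1** *The tables are good with probability at least $1-2^{-N}$.*

**Proof.** For $|U|\le1$ there is nothing to prove. For every larger $U$, fix a partition into sets $U'$ and $U''$ whose sizes differ by at most one. If $2\le|U|\le2^\ell/\sigma$, both have size at most $2^{\ell-1}/\sigma$, because $\sigma$ is a power of 2. So (4.2) follows by induction on $\ell$ once we know, for all such $U$ and $\ell$, that
$$\sum_{j=1}^t\Big(|h_{j,\ell-1}(U')|+|h_{j,\ell-1}(U'')|-|h_{j,\ell}(U)|\Big)\le12N|U|. \tag{4.3}$$

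Fix $U$, $\ell$, and the tables of the levels below $\ell$. For each $j$, choose a representative in $U'$ for every value in $h_{j,\ell-1}(U')$, and do the same for $U''$. Each value $s$ has at most two representatives. Reveal the values of $h_{j,\ell}$ on the representatives one by one, and call a representative *lost* if its value has already appeared. The $j$-th term of (4.3) is at most the number of lost representatives.

The first representative of $s$ receives a uniform value, independent of $\rho_{j,\ell}(s)$ and of the values revealed earlier. By (3.2), the second one has the same fingerprint with conditional probability at most $N^{-8}$. Otherwise it too receives an independent uniform value. So each representative is lost with conditional probability at most
$$N^{-8}+|U|/2^\ell\le2/\sigma.$$

The left-hand side of (4.3) is therefore stochastically dominated by a binomial variable with $t|U|$ trials and mean $2N|U|$. A binomial variable reaches a number $M$ that is at least six times its mean with probability at most $2^{-M}$ [13, Theorem 4.4]. Hence (4.3) fails with probability at most $2^{-12N|U|}$. There are at most $2^{Nu}$ sets of size $u$, and $w\sum_{u\ge2}2^{-11Nu}\le2^{-N}$. ∎

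We will need a weighted form of (4.2). Give the elements of $U$ nonnegative weights and order them by nonincreasing weight. An element is *shadowed* under a function if an earlier element has the same image.

**Proposition 4.1** *Let the tables be good and $|U|\le\max\{1,2^\ell/\sigma\}$. On average over $j$, the elements shadowed under $h_{j,\ell}$ carry at most a fraction $12w/\sigma$ of the weight of $U$.*

**Proof.** An initial segment $V$ of the order contains exactly $|V|-|h_{j,\ell}(V)|$ shadowed elements. By (4.2), the average of this number is at most $12w|V|/\sigma$. The weight function is a nonnegative combination of indicators of initial segments. ∎

### 4.2 The system

The variables are arranged in *blocks*. Each block has $2^w$ *cells*, and each cell $c$ carries its own local measure $\nu_c$. The variables of the system are the components of these measures.

There is a block $\mathcal B(i,j)$ for all $0\le i\le N$ and $1\le j\le t$. Its cells are the words in $\{0,1\}^w$. The *cell of a word* $z\in\{0,1\}^i$ in this block is $h_{j,w}(z)$.

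For all $i\ge1$ and all $j,j'$, we join $\mathcal B(i-1,j)$ to $\mathcal B(i,j')$ by a chain
$$\mathcal B(i-1,j)=\mathcal B_0,\ \mathcal B_1,\ \dots,\ \mathcal B_w=\mathcal B(i,j'),$$
whose inner blocks belong to this chain only. The cells of $\mathcal B_\ell$ are written as pairs $(u,s)\in\{0,1\}^{w-\ell}\times\{0,1\}^\ell$.

Write $z^-$ for a word $z$ with its last digit deleted. The cell of $z\in\{0,1\}^i$ in $\mathcal B_\ell$ is
$$c_\ell(z)=\big(\text{the first }w-\ell\text{ digits of }h_{j,w}(z^-),\ \ h_{j',\ell}(z)\big).$$
In particular, $c_0(z)$ is the cell of $z^-$ in $\mathcal B(i-1,j)$, and $c_w(z)$ is the cell of $z$ in $\mathcal B(i,j')$.

Within this chain, we associate with a cell $c=(u,s)$ of $\mathcal B_{\ell-1}$ the probe $g_c=g_{i,\rho_{j',\ell}(s)}$. For $v\in F$, we say that $(c,v)$ *leads to* the cell $(u^-,T_{j',\ell}(s,v))$ of $\mathcal B_\ell$. Since $g_{N,\rho}(z)=g_{i,\rho}(z)$ for words of length $i$, (4.1) gives
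$$(c,g_c(z))\text{ leads to }c_\ell(z)\quad\text{when } c=c_{\ell-1}(z). \tag{4.4}$$

The system consists of the bounds $\mathbf 0\le x\le\mathbf 1$, the conditions defining the local measures, and the following equations.

(a) In each block, the masses of the cells sum to 1.

(b) In each block $\mathcal B(0,j)$, the cell of the empty word has mass 1.

(c) In each chain, for every $\ell\ge1$, every cell $c'$ of $\mathcal B_\ell$, every probe $f$, and every $y\in F$,
$$\nu_{c'}[f=y]=\sum_{(c,v)\text{ leads to }c'}\nu_c[g_c=v,\ f=y].$$

There are $N^{O(1)}$ blocks, so the number $n$ of variables satisfies
$$q\le n\le qN^{O(m)}. \tag{4.5}$$
All equations have coefficients $0,\pm1$. If $B=2$, we omit (3.3) and (3.4) by Proposition 3.1, and the system takes the form $Ax=b,\ \mathbf 0\le x\le\mathbf 1$. If $m=2$, there are $qN^{O(\sqrt N)}$ further inequalities, with integer coefficients bounded by $N^{O(1)}$. In both cases the system can be written down in time polynomial in $qN^{m+B}$.

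### 4.3 The case when the formula is satisfiable

**Lemma 4.2** *If $\varphi$ is satisfiable, then, for any tables, the system has a 0,1-solution with $N^{O(m)}$ nonzero components.*

**Proof.** Let $a$ satisfy $\varphi$. In each block, put the point measure of $a$ in the cell of the appropriate prefix of $a$, and put zero in the other cells. Then (a) and (b) hold. The value $g_{i,\rho}(a)$ depends only on the first $i$ digits of $a$, so (c) follows from (4.4). ∎

### 4.4 The case when the system has a sparse solution

We now recover a satisfying assignment from a sparse solution. We maintain a set of at most $q$ prefixes which accounts for most of the agreement. Appending a bit doubles this set. We then choose a new hash function that separates most of the longer prefixes, and carry their agreement along the chain. At the end of the chain, sparsity reduces the set to at most $q$ elements again.

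**Lemma 4.3** *Let the tables be good. If the system has a solution in which every block has at most $q$ cells of positive mass, then $\varphi$ is satisfiable.*

**Proof.** We show by induction on $i$ that there are an index $j$ and a set $S_i\subseteq\{0,1\}^i$ with the following properties:

- $|S_i|\le q$;
- the words $z\in S_i$ have distinct cells $c(z)$ in $\mathcal B(i,j)$;
- the sum $W_i=\sum_{z\in S_i}\alpha(\nu_{c(z)},z)$ is at least $1-\frac{i}{2N}$.

For $i=0$, take any $j$ and let $S_0$ consist of the empty word. Then $W_0=1$ by (b), because $g_{0,\rho}$ is the zero form.

Suppose that $j$ and $S_{i-1}$ have been found.

**Step 1: appending a bit.** Let $S=S_{i-1}\times\{0,1\}$, and give $z\in S$ the weight $\alpha(\nu_{c(z^-)},z)$. By part 2 of Lemma 3.1, the total weight is at least $W_{i-1}$. Each cell is used by at most two words, so the total weight is at most 2 by (a). Also, $|S|\le2q=2^w/\sigma$.

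**Step 2: choosing the next hash function.** For $0\le\ell<w$, partition $S$ into classes according to the first $w-\ell$ digits of $h_{j,w}(z^-)$. Since $h_{j,w}$ is injective on $S_{i-1}$, a class has at most $2^{\ell+1}$ elements. Divide each class into at most $2\sigma$ groups of size at most $\max\{1,2^\ell/\sigma\}$. For $\ell=w$, regard all of $S$ as one group.

Given $j'$, delete every word which, for some $1\le\ell\le w$, is shadowed under $h_{j',\ell}$ within its group of level $\ell$. The groups and the weights do not depend on $j'$. By Proposition 4.1, the deleted weight is on average at most
$$w\cdot\frac{12w}{\sigma}\cdot2=\frac{24w^2}{\sigma}.$$
Fix $j'$ for which this bound holds, and let $S^*$ be the set of remaining words.

Consider the chain from $\mathcal B(i-1,j)$ to $\mathcal B(i,j')$. Words of $S^*$ with the same cell in $\mathcal B_\ell$ belong to the same class and to different groups. So each cell is the cell of at most $2\sigma$ words of $S^*$. In $\mathcal B_w$, the words of $S^*$ have distinct cells.

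**Step 3: moving along the chain.** Let $z\in S^*$ and $c=c_{\ell-1}(z)$. Apply (c) with $c'=c_\ell(z)$, $f=g_{i,\rho}$, and $y=g_{i,\rho}(z)$. All terms on the right are nonnegative, and by (4.4) one of them belongs to the pair $(c,g_c(z))$. Keeping only this term, averaging over $\rho$, and using part 1 of Lemma 3.1, we obtain
$$\alpha(\nu_{c_\ell(z)},z)\ \ge\ \alpha(\nu_{c_{\ell-1}(z)},z)-\varepsilon\,|\nu_{c_{\ell-1}(z)}|.$$
By (a) and Step 2, the subtracted terms sum to at most $2\sigma\varepsilon$ over $z\in S^*$. Adding over $\ell$ gives
$$\sum_{z\in S^*}\alpha(\nu_{c_w(z)},z)\ \ge\ W_{i-1}-\frac{24w^2}{\sigma}-2\sigma\varepsilon w\ \ge\ W_{i-1}-\frac{100}{N^2}\ \ge\ W_{i-1}-\frac1{2N}.$$

**Step 4: using sparsity.** Let $S_i$ consist of those $z\in S^*$ for which $c_w(z)$ has positive mass. The other words contribute nothing to the last sum. Since the cells are distinct, $|S_i|\le q$. This completes the induction, with $j'$ as the new index.

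We now have $W_N\ge\frac12$. If no word of $S_N$ satisfied $\varphi$, then part 3 of Lemma 3.1 and (a) would give $W_N\le\varepsilon$, a contradiction. ∎

## 5 Systems with unmarked variables

If some variables are exempt from the margin requirement, a simpler construction gives the exact order.

Consider $K\ge3$ unknown words $z_1,\dots,z_K\in\{0,1\}^L$. For each three-element set $\tau\subseteq\{1,\dots,K\}$, we are given a list $R_\tau$ of allowed values of $z_\tau=(z_i)_{i\in\tau}$. The instance is *satisfiable* if the words can be chosen so that $z_\tau\in R_\tau$ for all $\tau$. A 3-CNF formula takes this form when its variables are split into $K$ groups of at most $L=\lceil N/K\rceil$ variables.

Let $q\ge2$ be an integer. Choose independent, uniformly random maps
$$\pi_1,\dots,\pi_{2L}:\{0,1\}^L\to\{1,\dots,4q\}.$$
Choose a prime $p$ with $8Kq^2L<p\le16Kq^2L$. We regard a word $z$ as the coefficient list of a polynomial over $\mathbb F_p$, and write $z(\xi)$ for its value at $\xi$.

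The unmarked variables are

- $X_i(z)$, for $1\le i\le K$ and $z\in\{0,1\}^L$;
- $V_\xi(\gamma)$, for $\xi\in\mathbb F_p$ and $\gamma\in\mathbb F_p^K$;
- $Z_{\xi,\tau}(\gamma,z_\tau)$, for those $z_\tau\in R_\tau$ with $z_i(\xi)=\gamma_i$ for all $i\in\tau$.

The marked variables are $Y_{i,e}(v)$, for $1\le i\le K$, $1\le e\le2L$, and $1\le v\le4q$. All variables lie in $[0,1]$. For all values of the indices, we impose
$$\sum_\gamma V_\xi(\gamma)=1,\qquad \sum_{z_\tau}Z_{\xi,\tau}(\gamma,z_\tau)=V_\xi(\gamma),$$
$$\sum_{\gamma}\ \sum_{z_\tau:\,z_i=z}Z_{\xi,\tau}(\gamma,z_\tau)=X_i(z)\quad(i\in\tau),\qquad Y_{i,e}(v)=\sum_{z:\,\pi_e(z)=v}X_i(z).$$
This is a system $Ax=b,\ \mathbf 0\le x\le\mathbf 1$ with $k=8KLq$ marked variables. The total number of variables and equations is
$$O\big(K^3p^{K+1}2^{3L}\big). \tag{5.1}$$

**Lemma 5.1** *If the instance is satisfiable, the system has a 0,1-solution. If it is not, then with probability at least $1-2^{-4qL}$ the system has no solution whose marked components have margin $1/q$.*

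**Proof.** Given satisfying words, set to 1 exactly the variables indexed by these words, by their values $\gamma_i=z_i(\xi)$, and by their images $\pi_e(z_i)$. This proves the first statement.

Let $U$ be a set of $4q$ words. The probability that $|\pi_e(U)|\le q$ is at most $\binom{4q}{q}4^{-4q}\le2^{-4q}$. The probability that this happens for all $e$ is at most $2^{-8qL}$, and there are at most $2^{4qL}$ sets $U$. So, with the stated probability, it happens for no $U$.

Assume this, and take a solution with margin $1/q$. For fixed $i$ and $e$, the numbers $Y_{i,e}(v)$ sum to 1, so at most $q$ of them are positive. Hence the support $U_i$ of $X_i$ has fewer than $4q$ elements.

Two distinct words have the same value at fewer than $L$ points $\xi$. There are at most $8Kq^2$ pairs of words lying in a common $U_i$. By the choice of $p$, there is a point $\xi$ such that $z\mapsto z(\xi)$ is injective on every $U_i$.

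Choose $\gamma$ with $V_\xi(\gamma)>0$. For every $\tau$, some $Z_{\xi,\tau}(\gamma,z_\tau)$ is positive. Its words satisfy $z_i\in U_i$ and $z_i(\xi)=\gamma_i$, which determines $z_i$ independently of $\tau$. These words satisfy the instance. ∎

## 6 Lower bounds

The statements below apply to randomized algorithms as well. When the margin depends on $n$ or $k$, an algorithm is required to attain it only for all sufficiently large values of that parameter.

**Theorem 6.1** *Assume that 3-SAT has no bounded-error randomized algorithm with running time $2^{O(N^{2/3})}$, as is implied by ETH. Then there is a constant $\kappa$ with the following properties.*

*1) No polynomial algorithm attains margin $2^{\kappa(\log\log n)^2}/n$ for systems $Ax=b,\ \mathbf 0\le x\le\mathbf 1$, even if all coefficients are $0,\pm1$.*

*2) No polynomial algorithm attains margin $(\log n)^\kappa/n$ for systems (2.1), even if $C$ has at most $n^2$ rows and all coefficients are at most $n$ in absolute value.*

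**Proof.** Build the system of Section 4 with $\log q=\lceil N^{2/3}\rceil$. Take $B=2$ for part 1 and $m=2$ for part 2. For large $N$ it has the stated form, and it is constructed in time $2^{O(N^{2/3})}$.

Since $n\ge q$, we have $N\le(\log n)^{3/2}$. By (4.5), for a suitable absolute constant $\kappa$,
$$n/q\le N^{O(\log N)}\le2^{\kappa(\log\log n)^2}\quad\text{in part 1},$$
$$n/q\le N^{O(1)}\le(\log n)^\kappa\quad\text{in part 2}.$$
In both cases the margin in question is at least $1/q$.

Run the supposed algorithm, and accept $\varphi$ if it returns a solution with this margin. If $\varphi$ is satisfiable, then answer (ii) is incorrect by Lemma 4.2, so we accept with probability at least $2/3$.

Conversely, the masses of the cells are variables of the system, and they sum to 1 in each block. A solution with margin $1/q$ therefore has at most $q$ cells of positive mass in each block. By Lemmas 4.1 and 4.3, we accept an unsatisfiable formula with probability at most $2^{-N}$. The total time is $2^{O(N^{2/3})}$, contrary to the assumption. ∎

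The same systems limit two other ways in which a solution may resemble a binary one.

**Corollary 6.1** *Under the assumption of Theorem 6.1, there is a function $D(n)=n/2^{O((\log\log n)^2)}$ such that no polynomial algorithm does either of the following.*

*1) Given a system $Ax=b,\ \mathbf 0\le x\le\mathbf 1$ having a 0,1-solution, find a solution in which each component has denominator at most $D(n)$.*

*2) Given a feasible system $Ax=b,\ x\ge\mathbf 0$, find a solution whose support is at most $D(n)$ times as large as the smallest one.*

**Proof.** Use the system from part 1 of the theorem. Its upper bounds are redundant by (a). Let $M=N^{O(\log N)}$ be the bound on the support in Lemma 4.2, and choose the constant in $D$ so that $D(n)\le q/M$.

For a satisfiable formula, either algorithm returns a solution with at most $q$ cells of positive mass in each block. For an unsatisfiable formula and good tables, no such solution exists. So it suffices to run the algorithm for its allotted time and check the output. ∎

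**Theorem 6.2** *Assume ETH, and consider systems $Ax=b,\ \mathbf 0\le x\le\mathbf 1$ with coefficients $0,\pm1$, with $k$ marked variables and any number of unmarked ones.*

*1) If $\omega(k)\to\infty$, then no polynomial algorithm attains margin $\omega(k)(\log k)/k$.*

*2) There is a constant $c>0$ such that no fixed margin $\delta\in(0,\frac12]$ can be attained in time $2^{c\delta k}$ times a polynomial in the size of the input.*

**Proof.** Fix $K\ge3$, put $L=\lceil N/K\rceil$, and apply Section 5 to a formula with $N$ variables. By Lemma 5.1, an algorithm attaining margin $1/q$ decides the formula with bounded error.

1) Take $q=2^{\lceil L/K\rceil}$. For fixed $K$, the bound (5.1) is $O(2^{6L})$. We have $\log k\ge L/K$ and $k=8KLq$. So the margin is at least $1/q$ as soon as $\omega(k)\ge8K^2$, which holds for large $N$. We obtain an algorithm for 3-SAT with running time $O(2^{c'N/K})$, where $c'$ does not depend on $K$. For large $K$ this contradicts ETH.

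2) Let $s$ be the constant in ETH, and put $c=s/13$. Take $q=\lceil1/\delta\rceil\le3/(2\delta)$, so that $\delta k\le12(N+K)$. By (5.1), the running time is at most
$$2^{12cN}\,2^{c'N/K}\,N^{O(K)},$$
where again $c'$ does not depend on $K$. For a large fixed $K$ this is $O(2^{sN})$, a contradiction. ∎

By Proposition 2.2, part 1 of Theorem 6.2 cannot be extended to bounded $\omega$, and part 2 is tight up to the value of $c$.

**Remark.** *When all variables are marked, a gap remains. Proposition 2.2 attains margins of order $(\log n)/n$, while Theorem 6.1 has $2^{\kappa(\log\log n)^2}$ or $(\log n)^\kappa$ in place of $\log n$. We do not know whether $(\log n)/n$ is the exact limit in these two cases as well.*
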